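\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{quoted}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}

\title{Universal Consistency of the Recurrence-Rate Independence Test\\ on Normal Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recurrence-rate test of Kalemkerian and Fern\'andez is known to be consistent when the distances $d(X_1,X_2)$ and $d(Y_1,Y_2)$ are continuous and dependent. This hypothesis can fail for dependent $X$ and $Y$. We prove that it can be dropped when $X$ is a Gaussian vector and $Y$ is any random element of a Hilbert space or of a space of negative type. We deduce that the same statistic, computed on the normal scores of an arbitrary random vector, is consistent against every alternative. The type II error is exponentially small, and no moment or continuity condition is needed. We also study the limits of the test without scores. For the density proportional to $e^{-|x|^q}$, all alternatives are detected exactly when $q$ is an even integer. In infinite dimension the Gaussian result holds for generic covariance spectra, yet there are two dependent Brownian motions whose $L^2$ distances are independent.
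\end{abstract}

\section{Introduction}

Suppose that we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in a product $S_X\times S_Y$ of metric spaces, and wish to test the hypothesis $H_0$ that $X$ and $Y$ are independent. Several tests detect every kind of dependence between vectors. Gretton et al.\ \cite{Gretton} use kernels. Sz\'ekely et al.\ \cite{SRB} use distance covariance, which Lyons \cite{Lyons} extends to spaces of strong negative type. Deb and Sen \cite{DS} and Shi et al.\ \cite{SHDH} obtain distribution-free versions by assigning the observations optimally to fixed reference points.

Kalemkerian and Fern\'andez \cite{KF} start instead from recurrence plots, and compare the joint recurrence rate with the product of the marginal rates. Their test has high power in many simulations \cite{KF,KF2}. However, its population version involves only the law of
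\[
D_X=d(X_1,X_2)\quad\text{and}\quad D_Y=d(Y_1,Y_2).
\]
Accordingly, their consistency theorem \cite[Theorem 4]{KF} assumes that $D_X$ and $D_Y$ are continuous and dependent. They verify this assumption for jointly Gaussian alternatives \cite[Corollary 1]{KF}, and note that other alternatives may escape it \cite[Remark 3]{KF}. The closest later result known to us is due to Raymaekers and Rousseeuw \cite[Proposition 2]{RR}. For real variables, they show that independence of the \emph{signed} differences $X_1-X_2$ and $Y_1-Y_2$ implies $H_0$, provided that the joint law is symmetric and its characteristic function is analytic or has no zeros. They also report a counterexample of Sz\'ekely to the unrestricted implication. All these positive results place conditions on the unknown joint law.

Our aim is to remove such conditions. We show that one Gaussian margin is enough for independence of the distances to imply $H_0$. A Gaussian margin can always be produced by passing to normal scores, so the test becomes consistent against all alternatives. For continuous real variables this is the transformation that \cite[Section 3.1]{KF} recommends for reasons of scale and calibration. Our counterexamples show that some transformation is also necessary for consistency.

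The main tool is an uncertainty principle of Hardy--Beurling type \cite{Hardy,BDJ}. Zheng and Zhou \cite{ZZ} recently applied Hardy's theorem to the difference of two conditionally independent copies, in a problem on exchangeable sequences, and in dimension one our argument is close to theirs. In higher dimension only the length of the difference is available, and the directions have to be recovered one at a time.

Section 2 states the consistency results (Subsection 2.1) and the results on alternatives that escape the test (Subsection 2.2). Section 3 deals with calibration, Section 4 gives examples for variables, vectors and time series, and Section 5 concludes. The proofs are collected in Section 6.

\section{Test approach and theoretical results}

All metric spaces are complete and separable, and $n\ge4$. The distance on $\R^p$ is Euclidean unless stated otherwise. For $r,s>0$ put
\[
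RR_n^{X}(r)=\frac1{n(n-1)}\sum_{i\ne j}\one_{\{d(X_i,X_j)<r\}},\qquad
RR_n^{X,Y}(r,s)=\frac1{n(n-1)}\sum_{i\ne j}\one_{\{d(X_i,X_j)<r,\ d(Y_i,Y_j)<s\}},
\]
and define $RR_n^Y(s)$ in the same way. Fix a measure $G$ on $(0,\infty)^2$ with a positive density and mass at most one. The statistic of \cite{KF} is
\[
T_n=n\int\Delta_n^2\,dG,\qquad \Delta_n(r,s)=RR_n^{X,Y}(r,s)-RR_n^X(r)RR_n^Y(s).
\]
Its population counterpart is
\[
\tau(X,Y)=\int\Delta^2\,dG,\qquad \Delta(r,s)=P(D_X<r,\,D_Y<s)-P(D_X<r)P(D_Y<s).
\]
Since $\Delta$ is continuous from below, $\tau(X,Y)=0$ if and only if $D_X$ and $D_Y$ are independent.

For $S_X=\R^p$ we define normal scores by optimal assignment, as in \cite{DS,SHDH}. For each $n$ fix points $w_{n1},\dots,w_{nn}$, in such a way that their empirical measures converge weakly to $N(0,I_p)$. The \emph{normal scores} $W_1,\dots,W_n$ are a rearrangement of these points that minimizes $\sum_i|X_i-W_i|^2$. Ties between minimizers are broken without looking at the $Y_i$. We write $T_n^*$ for the statistic $T_n$ computed from the pairs $(W_i,Y_i)$.

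We call $S_Y$ \emph{admissible} if there are $a>0$ and a map $J$ from $S_Y$ to a Hilbert space such that $\|J(y)-J(y')\|^2=d(y,y')^a$. Hilbert spaces are admissible, with $a=2$. The case $a=1$ is that of spaces of negative type, which include $L^q$ for $1\le q\le2$; see \cite{Lyons}. Strong negative type is not required. We call the law of $X$ \emph{determining} if
\[
D_X,\ D_Y\text{ independent}\quad\Longrightarrow\quad X,\ Y\text{ independent}
\]
for every random element $Y$ of an admissible space, coupled with $X$ in any way.

\subsection{Consistency against all alternatives}

The first lemma relates the behaviour of $T_n$ to $\tau$. For a permutation $\sigma$, let $T_n^\sigma$ be computed from the pairs $(X_i,Y_{\sigma(i)})$.

\begin{lem}\label{basic}
\begin{itemize}
\item[(a)] For any data, the average of $T_n^\sigma$ over all permutations is at most $8$.
\item[(b)] If the empirical measures of data sets of sizes $n\to\infty$ converge weakly to the law of $(X,Y)$, then $T_n/n\to\tau(X,Y)$.
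\item[(c)] For an i.i.d.\ sample with $\tau(X,Y)=0$, we have $\E T_n\le9/2$.
\end{itemize}
\end{lem}

The second lemma eliminates $Y$ from the problem. We call the law of $X$ \emph{rigid} if $F(X)$ is a.s.\ constant for every bounded measurable $F:S_X\to\ell^2$ such that
\begin{equation}\label{rigid}
\E\big[\langle F(X_1),F(X_2)\rangle\mid D_X\big]\quad\text{is a.s.\ constant}.
\end{equation}
We call a bounded measurable $u:S_X\to\R$ an \emph{invisible perturbation} of the law of $X$ if $u(X)$ is centered, is not a.s.\ zero, and
\begin{equation}\label{invisible}
\E\big[(1+u(X_1))(1+u(X_2))\mid D_X\big]=1\quad\text{a.s.}
\end{equation}

\begin{lem}\label{reduction}
\begin{itemize}
\item[(a)] Every rigid law is determining.
\item[(b)] If the law of $X$ has an invisible perturbation, there is a variable $Y\in\{-1,1\}$, dependent on $X$, with $\tau(X,Y)=0$.
\item[(c)] If $u,v$ are invisible perturbations of $\mu,\nu$ and $|u|,|v|\le1$, then $(1-\frac12u(x)v(y))\,\mu(dx)\nu(dy)$ is a dependent law with margins $\mu,\nu$ and with $\tau=0$.
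\end{itemize}
\end{lem}

To prove rigidity we use the one-dimensional case of \cite[Theorem 1.1]{BDJ}, stated here for the convention $\widehat k(y)=\int e^{ixy}k(x)\,dx$.

\begin{quoted}[Bonami, Demange and Jaming 2003]
If $k\in L^2(\R)$ and, for some $N\ge0$,
\begin{equation}\label{beurling}
\iint\frac{|k(x)|\,|\widehat k(y)|\,e^{|xy|}}{(1+|x|+|y|)^N}\,dx\,dy<\infty,
\end{equation}
then $k(x)=P(x)e^{-bx^2/2}$ a.e., where $P$ is a polynomial and $b>0$.
\end{quoted}

\begin{thm}\label{gauss}
The law of $X$ is rigid, and therefore determining, in each of the following cases.
\begin{itemize}
\item[(i)] $X$ is a Gaussian vector in $\R^p$, with any mean and any covariance matrix.
\item[(ii)] $X\sim N(0,I_p)$ and $\R^p$ carries the $\ell^q$ distance, $1\le q\le\infty$.
\item[(iii)] $X=(\sqrt{\lambda_j}Z^j)_{j\ge1}\in\ell^2$, where the $Z^j$ are i.i.d.\ $N(0,1)$ and $\lambda$ belongs to a certain set of strictly positive sequences which is a dense $G_\delta$ in the nonnegative cone of $\ell^1$.
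\end{itemize}
\end{thm}

Our main result is the following.

\begin{thm}\label{main}
Let the sample be i.i.d., with $X$ and $Y$ dependent.
\begin{itemize}
\item[(i)] If $X$ is any random vector in $\R^p$ and $Y$ is any random element of an admissible space, there are $c,C>0$ such that
\begin{equation}\label{exp}
P(T_n^*\le cn)\le Ce^{-cn}\qquad\text{for all }n.
\end{equation}
This remains true if $Y$ is a random vector and is also replaced by its normal scores.
\item[(ii)] The bound \eqref{exp} holds for $T_n$ itself whenever $D_X$ and $D_Y$ are dependent, continuous or not. In particular, it holds whenever $S_Y$ is admissible and $X$ is as in Theorem \ref{gauss}.
\end{itemize}
\end{thm}

Part (ii) contains \cite[Theorem 4]{KF}, and for Euclidean distances it replaces the joint normality of \cite[Corollary 1]{KF} by normality of $X$ alone. Part (i) makes no assumption on the law of $(X,Y)$.

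\begin{remark}
Some condition on $S_Y$ is necessary. Davies \cite{Davies} constructs two distinct probability measures $\mu_0,\mu_1$ on a compact metric space that agree on all closed balls. Then $(\mu_i\otimes\mu_j)\{d\le s\}$ depends on neither $i$ nor $j$. Let $X\sim N(0,1)$, and let $Y$ have conditional law $\mu_1$ when $X>0$ and $\mu_0$ otherwise. The pair is dependent, but $D_Y$ is independent of $(X_1,X_2)$.
\end{remark}

\subsection{Alternatives that escape the test}

If the law of $X$ is not determining, Lemma \ref{basic}(c) gives an alternative with this margin under which $T_n$ stays bounded in probability, for every $G$. On the line we have the following criterion.

\begin{thm}\label{line}
Let $X$ be real, with $\E\exp(|X|^{1+\varepsilon})<\infty$ for some $\varepsilon>0$. Let $\phi(z)=\E e^{izX}$ for $z\in\mathbb C$.
\begin{itemize}
\item[(i)] If $\phi$ has no non-real zero, the law of $X$ is determining.
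\item[(ii)] If $X$ has a log-concave density, the converse also holds.
\end{itemize}
\end{thm}

\begin{corollary}\label{even}
For $q>0$, the law with density proportional to $e^{-|x|^q}$ is determining if and only if $q$ is an even integer.
\end{corollary}

Despite Theorem \ref{gauss}(iii), many familiar Gaussian processes are not determining.

\begin{thm}\label{brown}
Let $X$ be a Gaussian element of a Hilbert space, whose covariance operator has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If
\[
\liminf_{j\to\infty}\lambda_{j+1}/\lambda_j>1/2,
\]
there is a variable $Y\in\{-1,1\}$, dependent on $X$, with $\tau(X,Y)=0$. Moreover, any two Gaussian laws of this kind are the margins of a dependent pair with $\tau=0$.
\end{thm}

\section{Implementation of the test}

\subsection{Choice of the scores}

For $p=1$ one can take $w_{ni}=\Phi^{-1}(i/(n+1))$, where $\Phi$ is the normal distribution function. The scores are then obtained by sorting. For $p>1$ one can take the first $n$ terms of a simulated i.i.d.\ $N(0,I_p)$ sequence, and solve a linear assignment problem. The formulas of \cite[Section 3.4]{KF} then apply to $T_n^*$ without change.

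\subsection{Critical values}

Let $\widehat p_n$ be the proportion of permutations with $T_n^\sigma\ge T_n$. By exchangeability, rejecting when $\widehat p_n\le\alpha$ gives a test of level $\alpha$. The same holds for $T_n^*$, since under $H_0$ the scores are independent of the $Y_i$. Lemma \ref{basic}(a) and Markov's inequality give $\widehat p_n\le8/T_n$, and likewise for $T_n^*$. Hence, in every case of Theorem \ref{main},
\[
P(H_0\text{ is not rejected})\le Ce^{-cn}\qquad\text{for }n\ge 8/(c\alpha).
\]
Suppose that both samples are replaced by scores and that ties are broken uniformly at random. Under $H_0$ the two rearrangements are then independent and uniform, so the critical values do not depend on the margins.

\section{Examples}

\subsection{Random variables}

The uniform law on an interval is determining by Theorem \ref{line}(i). On the other hand, suppose that $X$ has a density with $f(x-1)\le Cf(x)$, as the Laplace, exponential, logistic and Student laws do. Translation preserves distances, so $u(x)=f(x-1)/f(x)-1$ is an invisible perturbation. For each of these margins there is thus an alternative under which $\E T_n\le9/2$, while $T_n^*$ grows linearly in $n$.

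\subsection{Random vectors}

In the four alternatives of \cite[Section 4.2]{KF}, $X$ is Gaussian and $(X,Y)$ is not. Theorem \ref{main}(ii) covers all of them.

It is not enough to make each coordinate normal, as proposed in \cite[Section 3.1]{KF}. With $\varphi$ the normal density, $f(x_1,x_2)=\varphi(x_1)\varphi(x_2)(1+\frac12\operatorname{sign}(x_1x_2))$ has standard normal coordinates. Reflection preserves distances, so $f(-x_1,x_2)/f(x_1,x_2)-1$ is an invisible perturbation. For this reason our scores are assigned to whole vectors.

\subsection{Time series}

Brownian motion in $L^2[0,1]$ has eigenvalues $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. By Theorem \ref{brown}, there are two dependent standard Brownian motions $X,Y$ for which $\|X_1-X_2\|_{L^2}$ and $\|Y_1-Y_2\|_{L^2}$ are independent. However, the values of $X$ on a fine enough dyadic grid form a Gaussian vector that depends on $Y$. By Theorem \ref{main}(ii), the test applied to this vector is consistent.

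\section{Conclusions}

On normal scores, the recurrence-rate test detects every dependence between a random vector and an element of an admissible space. On raw data the answer depends on the margin. We have settled it for Gaussian vectors and for log-concave laws on the line with $\E\exp(|X|^{1+\varepsilon})<\infty$, and shown that both outcomes occur for Gaussian processes. The constants in Theorem \ref{main} depend on the alternative, and we claim no minimax rate. An exact description of the determining Gaussian spectra remains open.

\section{Proofs}

The letter $C$ denotes a finite constant that may change from line to line.

\begin{proof}[Proof of Lemma \ref{basic}]
(a) Fix $r,s$ and put $N=n(n-1)$, $a_{ij}=\one_{\{d(X_i,X_j)<r\}}-RR_n^X(r)$ and $b_{ij}=\one_{\{d(Y_i,Y_j)<s\}}-RR_n^Y(s)$. The permuted value of $\Delta_n$ is $N^{-1}\sum_{i\ne j}a_{ij}b_{\sigma(i)\sigma(j)}$. Expand its square and average over $\sigma$. There are $N(4n-6)$ terms in which the two pairs $(i,j)$ and $(k,l)$ share an index, and each is at most $N^{-2}$ in modulus. For disjoint pairs, the average of $b_{\sigma(i)\sigma(j)}b_{\sigma(k)\sigma(l)}$ is one fixed number in $[-1,1]$. Since $\sum_{i\ne j}a_{ij}=0$, the sum of $a_{ij}a_{kl}$ over disjoint pairs is minus its sum over overlapping pairs. The mean square is therefore at most $2(4n-6)/N\le8/n$. Now integrate with respect to $G$.

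(b) The products of the empirical measures with themselves converge weakly, and the terms with $i=j$ have total mass $1/n$. Thus $\Delta_n(r,s)\to\Delta(r,s)$ unless $r$ is an atom of $D_X$ or $s$ is an atom of $D_Y$. Dominated convergence applies.

(c) Each of the three recurrence rates is a $U$-statistic of order two with a kernel in $[0,1]$, so its variance is at most $1/(2n)$. Also, $|\Delta_n-\Delta|$ is at most the sum of their three absolute deviations from their means. Hence $\E(\Delta_n-\Delta)^2\le9/(2n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reduction}]
(a) Suppose that $D_X$ and $D_Y$ are independent. The Hilbert space $\mathbb H$ in which $J$ takes values may be assumed separable. The Gaussian kernel is continuous and positive definite, so $e^{-\|z-z'\|^2}=\langle\Psi(z),\Psi(z')\rangle$ for a continuous map $\Psi:\mathbb H\to\ell^2$. Put $F(X)=\E[\Psi(J(Y))\mid X]$. Then
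\[
\langle F(X_1),F(X_2)\rangle=\E\big[e^{-D_Y^a}\mid X_1,X_2\big],
\]
so \eqref{rigid} holds and $F(X)$ is constant.

The rest is the usual proof that the Gaussian kernel is characteristic. For a Borel set $A$, let $m=P(X\in A,J(Y)\in\cdot)-P(X\in A)P(J(Y)\in\cdot)$. Since $F(X)$ is constant, $\int e^{-\|z-w\|^2}m(dz)=0$ for all $w\in\mathbb H$. The entire function $\zeta\mapsto\int e^{\zeta\langle w,z\rangle}e^{-\|z\|^2}m(dz)$ therefore vanishes on $\R$, and so at $\zeta=i$. By uniqueness of characteristic functionals, $m=0$. As $J$ is a homeomorphism onto its image, $X$ and $Y$ are independent.

(b) For small $\varepsilon>0$, define $Y\in\{-1,1\}$ by $\E[Y\mid X]=\varepsilon(1+u(X))$. It depends on $X$. By \eqref{invisible}, $\E[Y_1Y_2\mid D_X]=\varepsilon^2$. Hence the two-valued variable $D_Y=1-Y_1Y_2$ is independent of $D_X$.

(c) The density is positive and not constant, and it has the stated margins because $u$ and $v$ are centered. Under the product law put $\alpha=\E[u(X_1)\mid D_X]$ and $\beta=\E[v(Y_1)\mid D_Y]$. By symmetry and \eqref{invisible}, $\E[u(X_1)u(X_2)\mid D_X]=-2\alpha$, and similarly for $v$. The density of the new law of $(D_X,D_Y)$ with respect to the old one is thus
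\[
\E\Big[\prod_{i=1}^2\big(1-\tfrac12u(X_i)v(Y_i)\big)\,\Big|\,D_X,D_Y\Big]=1-\alpha\beta+\tfrac14(-2\alpha)(-2\beta)=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
We first prove a statement valid for all norms.

\medskip\noindent\textbf{Claim.} \emph{Let $Z\sim N(0,I_p)$. Let $B$ be the closed unit ball of a norm $\|\cdot\|_B$ on $\R^p$, and let $e\in B$ have maximal Euclidean length. Suppose that $F:\R^p\to\ell^2$ is bounded and measurable, and that $\E[\langle F(Z_1),F(Z_2)\rangle\mid\|Z_1-Z_2\|_B]=c$ a.s. Then $F(Z)$ is a.s.\ a function of the projection of $Z$ on $e^\perp$.}

\medskip
After rotating and rescaling the norm, $e$ is the first basis vector and $B$ lies in the Euclidean unit ball. Note that $c=\|\E F(Z)\|^2\ge0$. The function
\[
H(\xi)=\big\|\E[e^{i\xi\cdot Z}F(Z)]\big\|^2
\]
is nonnegative and even, and it is integrable by Plancherel's theorem. It is the Fourier transform of the signed measure $m(A)=\E[\langle F(Z_1),F(Z_2)\rangle\one_{\{Z_1-Z_2\in A\}}]$. By hypothesis $m(rB)=cP(Z_1-Z_2\in rB)$ for all $r>0$. Fourier inversion turns this into
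\[
\int_{\R^p}\int_B\cos(r\,\xi\cdot x)\,H(\xi)\,dx\,d\xi=c\int_{\R^p}\int_B\cos(r\,\xi\cdot x)\,e^{-|\xi|^2}\,dx\,d\xi.
\]
Consider the images of the finite measures $H(\xi)\one_B(x)\,dx\,d\xi$ and $ce^{-|\xi|^2}\one_B(x)\,dx\,d\xi$ under $(\xi,x)\mapsto\xi\cdot x$. They are symmetric and have the same cosine transform, so they are equal.

Let $t\ge2$ and $\varepsilon=t^{-2}$. By convexity, $B$ contains $(1-\varepsilon)e+\varepsilon B$. If $\xi_1>t$, then $\xi\cdot x>(1-\varepsilon)t$ on at least half of this set, because $B$ is symmetric. We compare the masses that the two images give to $((1-\varepsilon)t,\infty)$. Using $H\ge0$ on one side and $|x|\le1$ on the other, we get
\[
\tfrac12\varepsilon^p\operatorname{vol}(B)\int_{\xi_1>t}H(\xi)\,d\xi\le c\operatorname{vol}(B)\,\pi^{p/2}e^{-(1-\varepsilon)^2t^2}.
\]
Since $(1-\varepsilon)^2t^2\ge t^2-2$, it follows that
\begin{equation}\label{tail}
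\int_{|\xi_1|>t}H(\xi)\,d\xi\le C(1+t)^{2p}e^{-t^2}\qquad\text{for all }t\ge0.
\end{equation}

Write $Z=(Z^1,Z')$. Fix $w\in\ell^2$ and a Schwartz function $\psi$ on $\R^{p-1}$, with $\psi=1$ if $p=1$. Put
\[
f(x)=\E[\langle F(x,Z'),w\rangle\psi(Z')],\qquad k=f\varphi.
\]
As $f$ is bounded, $\int|k(x)|e^{|xy|}dx\le Ce^{y^2/2}$. Writing $\psi$ as a Fourier integral and using the Cauchy--Schwarz inequality, we obtain $|\widehat k(y)|^2\le C\int H(y,\xi')\,d\xi'$. By \eqref{tail} and Cauchy--Schwarz again, for every integer $j\ge0$,
\[
\int_{j\le y^2\le j+1}|\widehat k(y)|e^{y^2/2}\,dy\le C(1+j)^{p/2}.
\]
Therefore
\begin{equation}\label{weighted}
\int|\widehat k(y)|\,e^{y^2/2}(1+|y|)^{-p-3}\,dy<\infty,
\end{equation}
and \eqref{beurling} holds with $N=p+3$. So $k(x)=P(x)e^{-bx^2/2}$. If $P\ne0$, the bound $|k|\le C\varphi$ forces $b\ge1$, and \eqref{weighted} forces $b\le1$. Hence $f$ is a.e.\ equal to a bounded polynomial, that is, to a constant.

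It follows that $\langle F(Z)-\E[F(Z)\mid Z'],w\rangle$ is orthogonal to $\chi(Z^1)\psi(Z')$ for every bounded $\chi$. These products span a dense subspace of $L^2$, so $F(Z)=\E[F(Z)\mid Z']$. The claim is proved.

\medskip
(i) After applying an isometry and discarding constant coordinates, we may assume that $X=(\sqrt{\lambda_j}Z^j)_{j\le p}$ with $0<\lambda_1\le\dots\le\lambda_p$. We use induction on $p$, the case $p=0$ being trivial. Let $F$ satisfy \eqref{rigid} with constant $c$, and regard it as a function of $Z$. The ellipsoid $B=\{\sum_j\lambda_jz_j^2\le1\}$ has a longest point on the first axis. By the claim, $F$ depends only on $Z'$.

Write $D_X^2=A+A'$ with $A=\lambda_1(Z_1^1-Z_2^1)^2$. As $A$ is independent of $(Z_1',Z_2')$, for all $t>0$
\[
0=\E\big[(\langle F(Z_1'),F(Z_2')\rangle-c)e^{-tD_X^2}\big]=\E[e^{-tA}]\;\E\big[(\langle F(Z_1'),F(Z_2')\rangle-c)e^{-tA'}\big].
\]
By uniqueness of Laplace transforms, $F$ satisfies \eqref{rigid} for the last $p-1$ coordinates of $X$. Hence it is constant.

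(ii) The set of longest points of the $\ell^q$ ball is invariant under permutations and sign changes of the coordinates, so it spans $\R^p$. By the claim, $F(\cdot+te)=F$ a.e.\ for each such point $e$ and each real $t$. Thus $F(\cdot+v)=F$ a.e.\ for each $v\in\R^p$, and $F$ is a.e.\ constant.

(iii) Let $\Lambda$ be the nonnegative cone of $\ell^1$, let $Z=(Z^j)_{j\ge1}$ and $X^\lambda=(\sqrt{\lambda_j}Z^j)_{j\ge1}$, and let $(w_k)$ be dense in $\ell^2$. Let $\Lambda_{k,m}$ be the set of $\lambda\in\Lambda$ for which some $F=F(Z)$, with values in the unit ball of $\ell^2$, satisfies
\begin{equation}\label{baire}
\begin{gathered}
\E\Big[\big(\langle F(Z_1),F(Z_2)\rangle-\|\E F\|^2\big)e^{-t\|X^\lambda_1-X^\lambda_2\|^2}\Big]=0\quad\text{for all }t>0,\\
\big\|\E[(F-\E F)e^{i\langle w_k,X^\lambda\rangle}]\big\|\ge1/m.
\end{gathered}
\end{equation}
If the law of $X^\lambda$ is not rigid, then $\lambda$ lies in some $\Lambda_{k,m}$. Replacing $F$ by $\E[F\mid X^\lambda]$ preserves \eqref{baire}. So by (i), $\Lambda_{k,m}$ contains no finitely supported sequence, and its interior is empty.

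We show that $\Lambda_{k,m}$ is closed. Let $\lambda^n\to\lambda$, and let $F_n$ satisfy \eqref{baire} for $\lambda^n$. Fix an orthonormal basis $(b_j)$ of the real space $L^2(Z)$. The function $F_n$ takes its values a.s.\ in the closed span of the vectors $\E[F_nb_j]$. Applying a linear isometry from this span into $\ell^2$, we may assume that $\E[F_nb_j]$ is supported on the first $j$ coordinates, for every $j$.

Along a subsequence, $F_n$ converges weakly in $L^2(Z;\ell^2)$ to some $F$ with $\|F\|\le1$. Then $\E[F_nb_j]\to\E[Fb_j]$ in norm, since these vectors lie in a fixed finite-dimensional space. By uniform boundedness, $\E[F_nb]\to\E[Fb]$ in norm for all $b\in L^2(Z)$, and $\langle F_n(Z_1),F_n(Z_2)\rangle\to\langle F(Z_1),F(Z_2)\rangle$ weakly in $L^2$. The exponentials in \eqref{baire} converge strongly in $L^2$, because $\E\|X^{\lambda^n}-X^\lambda\|^2\le\|\lambda^n-\lambda\|_1$. Hence $F$ satisfies \eqref{baire} for $\lambda$.

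The sets $\{\lambda_j=0\}$ are also closed and nowhere dense in $\Lambda$. Baire's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $Q$ be the law of $(X,Y)$. Consider deterministic data sets, of sizes $n\to\infty$, whose empirical measures converge weakly to $Q$. We show that $\liminf T_n^*/n>0$, however ties are broken. The passage to the limit of optimal assignments follows an idea of McCann \cite{McCann}.

Suppose that $T_n^*/n\to0$ along a subsequence. By tightness we may assume that the empirical measures of the triples $(W_i,X_i,Y_i)$ converge to the law of some $(W,X,Y)$. Here $W\sim N(0,I_p)$ and $(X,Y)\sim Q$. Exchanging two scores cannot lower the cost, so $(W_i-W_j)\cdot(X_i-X_j)\ge0$. Each point of the support $\Gamma$ of $(W,X)$ is a limit of points $(W_i,X_i)$. Therefore
\[
(w-w')\cdot(x-x')\ge0\qquad\text{for all }(w,x),(w',x')\in\Gamma.
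\]
Let $A_j$ be the set of $w$ above which $\Gamma$ has two points $x$ with different $j$th coordinates. It is $\sigma$-compact. For distinct $w$ on a line parallel to the $j$th axis, the open intervals between these coordinates are disjoint, by the last inequality. So $A_j$ meets each such line in a countable set, and it is Lebesgue null by Fubini's theorem.

The conditional law of $X$ given $W$ is thus a.s.\ a point mass. Since $X$ is a function of $W$ and depends on $Y$, the elements $W$ and $Y$ are dependent. Theorem \ref{gauss}(i) gives $\tau(W,Y)>0$, which contradicts Lemma \ref{basic}(b). If $Y$ is also replaced by scores, the same argument gives a limit $(W,X,Y,V)$ in which $X$ is a function of $W$ and $Y$ is a function of $V$. Then $\tau(W,V)>0$, with the same contradiction.

The weak topology is metrizable. Hence there are $c>0$, $n_0$ and a weak neighbourhood $\mathcal U$ of $Q$ such that $T_n^*>cn$ whenever $n\ge n_0$ and the empirical measure lies in $\mathcal U$. We may take $\mathcal U$ to be defined by finitely many conditions $|\int f\,dQ'-\int f\,dQ|<\varepsilon$, with $f$ bounded and continuous. By Hoeffding's inequality, an i.i.d.\ sample violates one of them with exponentially small probability. Adjusting $c$ and $C$ gives \eqref{exp}.

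(ii) Here $\tau(X,Y)>0$, so Lemma \ref{basic}(b) gives the deterministic statement for $T_n$ directly. The preceding paragraph then applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
(i) The moment condition makes $\phi$ entire of finite order. By a theorem of Gol'dberg and Ostrovskii \cite{GO}, an entire characteristic function of finite order without non-real zeros has the form
\[
\phi(z)=e^{i\beta z-az^2}\Pi(z),\qquad\Pi(z)=\prod_j(1-z^2/t_j^2),
\]
where $\beta\in\R$, $a\ge0$, $t_j>0$ and $\sum_jt_j^{-2}<\infty$. We translate $X$ so that $\beta=0$.

Let $F$ satisfy \eqref{rigid} with constant $c$. We may assume that $\|F\|\le1$, so that $c\le1$. For real $x$,
\[
\|\E[e^{ixX}F(X)]\|^2=\E[\cos(xD_X)\langle F(X_1),F(X_2)\rangle]=c|\phi(x)|^2.
\]
Fix a unit vector $w$ and put $k(z)=\E[e^{izX}\langle F(X),w\rangle]$. Then $|k|\le|\phi|$ on $\R$, and $|k(x+iy)|\le\phi(iy)$. All zeros of $\phi$ are real, so $R=k/\phi$ is entire, and $|R|\le1$ on both axes. Being an entire quotient of functions of order at most two, $R$ has order at most two. If $|y|\ge|x|$, each factor of $\Pi(x+iy)$ has modulus at least one, whence
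\[
\log|R(x+iy)|\le ax^2+\log\Pi(iy)=ax^2+o(y^2).
\]

We conclude as in the classical proof of Hardy's theorem. Let $\delta>0$, and choose $\eta\in(0,1)$ with $a\eta<2\delta$. Since $|e^{i\delta z^2}|=e^{-2\delta xy}$, the function $R(z)e^{i\delta z^2}$ is bounded on the ray $x=\eta y>0$. This ray cuts the first quadrant into two sectors of opening less than $\pi/2$. By the Phragm\'en--Lindel\"of principle the function is bounded in both. It is therefore bounded in the quadrant by its supremum on the axes, which is at most $1$. Letting $\delta\to0$, and treating the other quadrants in the same way, we get $|R|\le1$ on $\mathbb C$. Thus $k$ is a multiple of $\phi$, and $\langle F(X),w\rangle$ is constant. The law is rigid, and Lemma \ref{reduction}(a) applies.

(ii) We use the reflection of zeros familiar from phase retrieval \cite{Walther}. Let $f$ be the density and $M(z)=\E e^{zX}$. If $\phi$ has a non-real zero, then $M(\zeta)=0$ for some $\zeta$ with $\operatorname{Re}\zeta\ne0$. Also $\zeta\notin\R$, as $M>0$ on $\R$. Because $M(\zeta)=0$,
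\[
h(x):=\int_0^\infty e^{\zeta t}f(x+t)\,dt=-\int_0^\infty e^{-\zeta t}f(x-t)\,dt.
\]
Fix $x_0$ with $f(x_0)>0$. For $x\ge x_0$ and $t\ge0$, log-concavity gives $f(x+t)f(x_0)\le f(x)f(x_0+t)$, so the first integral is at most $Cf(x)$ in modulus. For $x\le x_0$ the second integral is bounded in the same way. Thus $|h|\le Cf$. Fubini's theorem gives $\int e^{zx}h(x)\,dx=M(z)/(z-\zeta)$ when $\operatorname{Re}z>\operatorname{Re}\zeta$, and both sides are entire. Define $\gamma\ne0$ by
\[
b(z):=\frac{(z+\zeta)(z+\bar\zeta)}{(z-\zeta)(z-\bar\zeta)}=1+\frac{\gamma}{z-\zeta}+\frac{\bar\gamma}{z-\bar\zeta},
\]
and let $u=2\operatorname{Re}(\gamma h)/f$ on $\{f>0\}$. Then $u$ is bounded and $\E[(1+u(X))e^{zX}]=b(z)M(z)$. Since $b(0)=1$ and $b\not\equiv1$, the variable $u(X)$ is centered and not a.s.\ zero. Since $|b|=1$ on the imaginary axis,
\[
\E[(1+u(X_1))(1+u(X_2))e^{it(X_1-X_2)}]=\E e^{it(X_1-X_2)}\qquad(t\in\R).
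\]
This implies \eqref{invisible}, and Lemma \ref{reduction}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{even}]
If $q\le1$, the density satisfies $f(x-1)\le ef(x)$, and Subsection 4.1 gives an invisible perturbation. If $q>1$, both parts of Theorem \ref{line} apply. P\'olya \cite{Polya} proved that, for $q>1$, the function $\int_0^\infty e^{-t^q}\cos(zt)\,dt$ has no non-real zero when $q$ is an even integer, and has infinitely many otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{brown}]
By Lemma \ref{reduction}(b) and (c), it suffices to find an invisible perturbation with $|u|\le1$. We build it as a sum of functions of single coordinates. The quadratic effect of each summand on the law of $D_X$ will be cancelled by the linear effects of the summands.

\medskip\noindent\emph{Step 1: the coordinates.}
Choose $\theta\in(\frac12,1)$ and $j_0$ such that $\lambda_{j+1}\ge\theta\lambda_j$ for $j\ge j_0$. Choose $b<1$ such that $\theta_0:=\theta b^3>\frac12$. Put $\ell_0=\lambda_{j_0}$, and let $\ell_{j+1}$ be the largest eigenvalue not exceeding $b\ell_j$. Then
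\[
\theta b\,\ell_j\le\ell_{j+1}\le b\,\ell_j.
\]
We center and rescale $X$ so that $\ell_0=1$. Its coordinate along a unit eigenvector for $\ell_j$ is written $\sqrt{\ell_j}\,\xi_j$. The $\xi_j$ are i.i.d.\ $N(0,1)$.

\medskip\noindent\emph{Step 2: a space of Stieltjes transforms.}
Let $\W$ be the Banach space of absolutely continuous $h:[0,1]\to\R$ with $h(0)=0$ and $\|h\|:=\|h'\|_{L^{3/2}}<\infty$. Note that $\sup|h|\le\|h\|$. Let $\W_0$ be the subspace of functions that vanish on $[0,\theta_0]$. Put $\rho_h(y)=\sqrt{1-y}\,h(y)$ on $[0,1]$ and $\rho_h=0$ elsewhere. Since $(1-y)^{-1/2}\in L^{3/2}[0,1]$, the map $h\mapsto\rho_h$ is bounded from $\W$ to the Sobolev space $W^{1,3/2}(\R)$. Define
\[
\St h(t)=\frac1\pi\int_0^1\frac{\rho_h(y)}{t+y}\,dy,\qquad t>0.
\]
By uniqueness of Stieltjes transforms, $\St$ is injective. We need three operations on $\W$.

\emph{Products.} Let $\mathcal H\rho(y)=\frac1\pi\,\mathrm{p.v.}\!\int\rho(x)(x-y)^{-1}dx$. This operator is bounded on $L^{3/2}(\R)$ by M.~Riesz's theorem. It commutes with differentiation, so it is bounded on $W^{1,3/2}(\R)\subset L^\infty(\R)$. Hence $h\diamond k:=h\,\mathcal H\rho_k+k\,\mathcal H\rho_h$ is a bounded bilinear map $\W\times\W\to\W$. Integrate the identity
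\[
\frac1{(t+x)(t+y)}=\frac1{x-y}\Big(\frac1{t+y}-\frac1{t+x}\Big)
\]
against $\rho_h(y)\rho_k(x)$ over $|x-y|>\delta$, and let $\delta\to0$. The truncated Hilbert transforms converge in $L^{3/2}$, and we obtain the classical product formula
\begin{equation}\label{product}
\St(h\diamond k)=\St h\cdot\St k.
\end{equation}

\emph{Dilations.} Let $J_0$ be the identity, and let $J_jh(y)=\rho_h(y/\ell_j)/\sqrt{1-y}$ for $j\ge1$. The latter function is supported in $[0,b]$. A change of variables gives
\begin{equation}\label{dilation}
\St(J_jh)(t)=\St h(t/\ell_j),\qquad\|J_jh\|\le C\ell_j^{-1/3}\|h\|.
\end{equation}

\emph{Localization.} Let $\omega$ be the continuous function that equals $1$ on $[0,b^2]$, equals $0$ on $[b,\infty)$ and is affine in between. Put $\chi_0(y)=1-\omega(y/\ell_1)$, and $\chi_j(y)=\omega(y/\ell_j)-\omega(y/\ell_{j+1})$ for $j\ge1$. These functions are nonnegative and sum to one on $(0,1]$. Each $\chi_j$ vanishes on $[0,b^2\ell_{j+1}]\supset[0,\theta_0\ell_j]$, and for $j\ge1$ it also vanishes on $[b\ell_j,\infty)$. Define
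\[
P_jh(x)=\chi_j(\ell_jx)\sqrt{\frac{1-\ell_jx}{1-x}}\;h(\ell_jx),\qquad 0\le x\le1.
\]
The factor in front of $h(\ell_jx)$ is bounded and Lipschitz, uniformly in $j$. Also $\|h(\ell_j\,\cdot)\|\le\ell_j^{1/3}\|h\|$ and $\rho_{P_jh}(y/\ell_j)=\chi_j(y)\rho_h(y)$. Therefore
\begin{equation}\label{local}
P_jh\in\W_0,\qquad\|P_jh\|\le C\ell_j^{1/3}\|h\|,\qquad\sum_{j\ge0}\St(P_jh)(t/\ell_j)=\St h(t).
\end{equation}

\medskip\noindent\emph{Step 3: one coordinate.}
Let $\xi,\xi'$ be independent $N(0,1)$ variables. Let $E_t$ denote expectation under their law reweighted by $e^{-(\xi-\xi')^2/(4t)}$ and normalized. We construct functions $U_h:\R\to\R$ for $h\in\W_0$, and a bounded bilinear map $K:\W_0\times\W_0\to\W$, such that
\begin{equation}\label{one}
\sup|U_h|\le C\|h\|,\quad\E U_h(\xi)=0,\quad E_tU_h(\xi)=\St h(t),\quad E_t[U_h(\xi)U_k(\xi')]=\St K(h,k)(t).
\end{equation}

For $\kappa\in[\theta_0,1]$, let $v_\kappa$ be the density of $N(0,2\kappa-1)$ with respect to $N(0,1)$. Then $v_1=1$ and $0\le v_\kappa\le(2\theta_0-1)^{-1/2}$. A Gaussian integral gives $E_t[v_\kappa(\xi)v_{\kappa'}(\xi')]=1+R_t(\kappa+\kappa'-1)$, where
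\begin{equation}\label{arcsine}
R_t(x):=\sqrt{\frac{t+1}{t+x}}-1=\frac1\pi\int_x^1\sqrt{\frac{1-y}{y-x}}\,\frac{dy}{t+y}.
\end{equation}
To check the second equality, write $1-y=(t+1)-(t+y)$, and recall that $1/(t+y)$ has mean $((t+1)(t+x))^{-1/2}$ under the arcsine law on $[x,1]$.

Following Abel's inversion formula, put
\[
\nu_h(\kappa)=\frac{\one_{[0,1]}(\kappa)}\pi\int_0^\kappa\frac{h'(x)}{\sqrt{\kappa-x}}\,dx,\qquad U_h=\int_{\theta_0}^1(v_\kappa-1)\,\nu_h(\kappa)\,d\kappa.
\]
The function $\nu_h$ is supported in $[\theta_0,1]$, and $\|\nu_h\|_{L^{3/2}}\le C\|h\|$ by Young's inequality. This gives the first two assertions of \eqref{one}. Next, for almost every $y\in\R$,
\[
\int_{-\infty}^y\frac{\nu_h(\kappa)}{\sqrt{y-\kappa}}\,d\kappa=A_h(y):=\int_0^1h'(x)a_x(y)\,dx,
\]
where $a_x(y)=0$ for $y\le x$ and
\[
a_x(y)=\frac1\pi\int_x^{\min(y,1)}\frac{d\kappa}{\sqrt{(\kappa-x)(y-\kappa)}}\qquad\text{for }y>x.
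\]
The function $a_x$ equals $1$ on $(x,1]$, and it is positive and decreasing on $[1,\infty)$. Hence $A_h=h$ on $[0,1]$, $A_h$ vanishes on $(-\infty,\theta_0]$, and the total variation of $A_h$ on $\R$ is at most $2\|h\|$.

By \eqref{arcsine} and Fubini's theorem, $E_tU_h(\xi)=\int R_t(\kappa)\nu_h(\kappa)\,d\kappa=\St h(t)$. In the same way,
\[
E_t[U_h(\xi)U_k(\xi')]=\iint\big(R_t(\kappa+\kappa'-1)-R_t(\kappa)-R_t(\kappa')\big)\nu_h(\kappa)\nu_k(\kappa')\,d\kappa\,d\kappa'=\St K(h,k)(t),
\]
where
\[
K(h,k)(y)=(A_h*\nu_k)(y+1)-h(y)\int\nu_k-k(y)\int\nu_h.
\]
The convolution vanishes on $(-\infty,2\theta_0]$, and $2\theta_0>1$, so $K(h,k)(0)=0$. The derivative of the convolution is $A_h'*\nu_k$, where $A_h'$ is a signed measure of total variation at most $2\|h\|$. Its $L^{3/2}$ norm is therefore at most $C\|h\|\|k\|$. This proves \eqref{one}.

\medskip\noindent\emph{Step 4: a fixed point.}
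Fix a nonzero $k\in\W$ that vanishes on $[0,b^2]$. Both $k$ and $J_1k$ belong to $\W_0$. For $h\in\W$ and $\varepsilon\in\R$, set
\[
h_0=P_0h-\varepsilon J_1k,\qquad h_1=P_1h+\varepsilon k,\qquad h_j=P_jh\quad(j\ge2).
\]
By \eqref{dilation} and \eqref{local},
\begin{equation}\label{pieces}
\|h_j\|\le C\ell_j^{1/3}(\|h\|+|\varepsilon|),\qquad\sum_{j\ge0}\St h_j(t/\ell_j)=\St h(t).
\end{equation}
Define $u(X)=\sum_{j\ge0}U_{h_j}(\xi_j)$. As $\ell_j\le b^j$, the series converges uniformly, $u(X)$ is centered, and $|u|\le C(\|h\|+|\varepsilon|)$.

Reweight the law of $(X_1,X_2)$ by $e^{-D_X^2/(4t)}$. The weight factorizes over the coordinates. So the pairs formed by the two copies of each $\xi_j$ remain independent, and the $j$th pair has the law that defines $E_{t/\ell_j}$. By \eqref{one} and \eqref{pieces},
\begin{align*}
&\frac{\E\big[(1+u(X_1))(1+u(X_2))e^{-D_X^2/(4t)}\big]}{\E\big[e^{-D_X^2/(4t)}\big]}\\
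&\qquad=(1+\St h(t))^2+\sum_{j\ge0}\Big(\St K(h_j,h_j)(t/\ell_j)-\St h_j(t/\ell_j)^2\Big).
\end{align*}
By \eqref{product} and \eqref{dilation}, this equals $1+\St\big(2h+\mathcal N(h,\varepsilon)\big)(t)$, where
\[
\mathcal N(h,\varepsilon)=h\diamond h+\sum_{j\ge0}J_j\big(K(h_j,h_j)-h_j\diamond h_j\big).
\]
The $j$th summand comes from a bilinear map on $\W\times\R$ of norm at most $C\ell_j^{-1/3}\ell_j^{2/3}\le Cb^{j/3}$. So $\mathcal N$ is a bounded quadratic map from $\W\times\R$ to $\W$. For small $\varepsilon>0$, the map $h\mapsto-\frac12\mathcal N(h,\varepsilon)$ is thus a contraction of the ball $\{\|h\|\le\varepsilon\}$ into itself. At its fixed point the ratio above equals $1$ for all $t>0$, and uniqueness of Laplace transforms gives \eqref{invisible}. Moreover $|u|\le C\varepsilon\le1$ when $\varepsilon$ is small.

It remains to show that $u(X)$ is not a.s.\ zero. If it were, each of the independent centered summands $U_{h_j}(\xi_j)$ would vanish. By \eqref{one} and the injectivity of $\St$, every $h_j$ would be zero. Then \eqref{pieces} would give $h=0$, and so $h_1=\varepsilon k\ne0$, a contradiction.
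\end{proof}

\end{document}
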